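# Nonparametric bounds on interventional disparity effects among the exposed when the exposure is confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventional disparity effects are designed for exposures that cannot be manipulated. Such exposures typically share unmeasured causes with the mediator and with the outcome. Restricting to the exposed then conditions on a collider, and the g-formula can fail even though mediator and outcome have no unmeasured common cause. We study what the data identify in this situation, without parametric assumptions or sensitivity parameters. For any number of time points, the interventional risk is at least the prevalence of exposure times a modified g-formula, in which mediators are averaged by power means of order 1/3 and all other variables by power means of order 1/2. For continuous mediators this bound is sharp up to a factor that depends only on the prevalence and tends to one for rare exposures. For one binary mediator we obtain the exact identified set, which equals the no-assumption set wherever the exposed are a minority. We then show that two sign conditions reduce the bias to second order in the observed mediator disparity. In the binary case we give the resulting sharp bounds in closed form, with confidence intervals based on machine learning.

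## 1 Introduction

The data in this article consist of covariates $W$, a binary exposure $A$, a mediator $Z$ and an outcome $Y$. The exposure, for example low income, cannot be intervened on, but the mediator can. Rytgaard, Møller and Gerds (2023) define the interventional disparity indirect effect among the exposed. It is the change in risk in the exposed group when its mediator distribution is replaced by that of comparable unexposed subjects. Related estimands are studied by VanderWeele and Robinson (2014), Micali et al. (2018), Jackson and VanderWeele (2018) and Jackson et al. (2026). Their attraction is that the exposure need not be unconfounded.

Identification rests on the condition $Y^z\perp Z\mid(A,W)$. Rytgaard et al. read this condition as the absence of an unmeasured common cause of $Z$ and $Y$, and they allow an unmeasured common cause $U$ of $A$ and $Z$. That reading is correct provided the exposure shares no unmeasured cause $V$ with the outcome. For income, symptoms or health conditions this proviso is hard to defend. When both $U$ and $V$ are present, conditioning on $A$ opens the path
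$$Z\leftarrow U\rightarrow A\leftarrow V\rightarrow Y .$$
The usual remedy for such M-bias is not to condition on the collider. It is unavailable here, because the collider defines the target population.

We ask what can be learned about the disparity effect when the only assumption on confounding is that mediator and outcome have no unmeasured common cause. We give three answers.

First, the interventional risk obeys a bound given by a nonlinear version of the g-formula of Robins (1986). The bound holds for arbitrary mediators and any number of time points. For continuous mediators it is sharp up to a factor that does not depend on the number of time points or on the distribution of mediators and outcomes (Theorem 4.1).

Second, for one binary mediator we find the identified set exactly. There is a threshold at prevalence 1/2. At or below it, excluding mediator–outcome confounders gains nothing over making no assumption. Above it, the sign of the effect can be identified (Theorem 4.2).

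Third, suppose that the confounded and the direct parts of the mediator disparity point in the same direction. Then the observed disparity limits the collider bias, which becomes quadratic in the disparity, while the effect itself is typically linear in it (Theorem 4.3). No restriction is placed on how $V$ affects the outcome.

Sections 2 and 3 introduce the model and the target parameter and review earlier work. Section 4 contains the identification results, Section 5 treats inference, and Section 6 gives a numerical illustration. Section 7 covers censored outcomes and Section 8 discusses limitations. Proofs are in the appendices.

## 2 Setting and notation

We allow the mediator to be measured repeatedly. The observed data are
$$O=(W,A,Z_1,L_1,\dots,Z_K,L_K)\sim P,$$
where $L_1,\dots,L_{K-1}$ are time-varying covariates and $L_K=Y\in\{0,1\}$. All variables take values in standard Borel spaces. Write $X_t=(Z_1,L_1,\dots,Z_t,L_t)$ and $X=X_K$. The uncensored setting of Rytgaard et al. is $K=1$ with binary $Z=Z_1$.

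Let $\pi(w)=P(A=1\mid W=w)\in(0,1)$ and $\bar\pi=P(A=1)$, and let $\mathbb E_1$ denote expectation given $A=1$. Let $\gamma^a_t$ be the conditional distribution of $Z_t$ given $(W,X_{t-1})$ in group $A=a$. Let $\lambda_t$ be the conditional distribution of $L_t$ given $(W,X_{t-1},Z_t)$ among the exposed. We fix versions of these kernels for all histories. We assume positivity in the form $d\gamma^0_t=r_t\,d\gamma^1_t$ with $r_t$ bounded, and we put $r=\prod_t r_t$.

The data are generated by structural equations
$$A=f_A(W,U,V),\qquad Z_t=f_t(W,A,X_{t-1},U),\qquad L_t=g_t(W,A,X_{t-1},Z_t,V). \tag{2.1}$$
Here $U$ collects the unmeasured causes of the mediators, together with any noise specific to $A$. The variable $V$ collects the unmeasured causes of the time-varying covariates and the outcome. The functions are arbitrary. The absence of mediator–outcome confounders is the assumption

**(C)** $U\perp V\mid W$.

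A *compatible model* is a system (2.1) that satisfies (C) and generates $P$. The *identified set* of a parameter is the set of its values over all compatible models.

**Example 1.** In one application of Rytgaard et al., $A$ indicates low income among heart failure patients, $Z$ indicates treatment initiation and $Y$ is death. Distrust of institutions may lower both income and uptake, and then belongs to $U$. An unrecorded impairment may lower both income and survival, and then belongs to $V$. Even if the two are independent given $W$, they will generally be dependent among patients with low income.

## 3 Target parameter

The policy $\gamma^a$ draws each $Z_t$ from $\gamma^a_t$ given the current history, using fresh randomness. The $L_t$ continue to follow (2.1). Denote the resulting trajectory and outcome by $X^{\gamma^a}$ and $Y^{\gamma^a}$. The causal parameters are
$$\Psi^c_a=\mathbb E_1[Y^{\gamma^a}],\qquad \Psi^c=\Psi^c_0-\Psi^c_1 .$$
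They involve no intervention on $A$. The corresponding g-formula parameters are $\Psi_0=\mathbb E_1[rY]$, $\Psi_1=\mathbb E_1[Y]$ and $\Psi=\Psi_0-\Psi_1$. The targeted estimator of Rytgaard et al. estimates $\Psi$.

To treat these parameters together, define for bounded $h$
$$\Theta(h)=\mathbb E_1[h(W,X^{\gamma^1})].$$
A change of measure gives $\Psi^c_0=\Theta(ry)$, $\Psi^c_1=\Theta(y)$ and $\Psi^c=\Theta((r-1)y)$.

### 3.1 Interpretation under a confounded exposure

**Lemma 1 (One confounder or two).**

a. If $f_A$ does not depend on $U$, or does not depend on $V$, then $\Theta(h)=\mathbb E_1[h(W,X)]$. In particular $\Psi^c=\Psi$.

b. If $\pi(W)\le1/2$ almost surely, there is a compatible model in which the mediators affect the outcome of no exposed subject.

*Proof.* See Appendix A. □

### 3.2 Results in related literature

Greenland (2003) and Ding and Miratrix (2015) quantify M-bias under binary or linear specifications. Smith and VanderWeele (2019) bound the bias in a selected population using sensitivity parameters supplied by the analyst. The assumption-free bounds of Manski (1990) and Zetterstrom and Waernbaum (2023) do not use (C).

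The closest work is Evans (2012). With $K=1$ and the arrow $Z\to Y$ removed, (2.1) is his unrelated confounding model. He shows that the probabilities at each exposure level must extend to a distribution under which $Z$ and $Y$ are independent. For discrete variables he also bounds controlled effects, which intervene on the exposure. His domination argument is our starting point. Finkelstein et al. (2021) derive from it a bound on mutual information by the entropy of the exposure.

The model is not convex, and its compatibility problem has been studied by global numerical optimization (Lauand et al., 2022). Similar methods compute sharp bounds for a given small contingency table (Duarte et al., 2024). We know of no earlier bounds under (C) for continuous or time-varying mediators, and of no formula for the identified set among the exposed.

## 4 Identification problem

### 4.1 General mediators

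Let $h\ge0$ be bounded. Put $M_K=h$ and define, for $t=K,\dots,1$,
$$N_t=\Big(\int M_t^{1/2}\,d\lambda_t\Big)^{2},\qquad M_{t-1}=\Big(\int N_t^{1/3}\,d\gamma^1_t\Big)^{3}. \tag{4.1}$$
The first integral is over $l_t$ and the second over $z_t$. The result $M=M_0$ is a function of $w$. With ordinary means in place of power means, (4.1) would return the g-formula $G(w)=\mathbb E_1[h\mid W=w]$.

Call $h$ *admissible* if, for each $(w,x_{K-1},z_K)$, it vanishes for at least one value of $y$. Let $\kappa(w)=\sum_z\gamma^1_1(\{z\}\mid w)^2$. This is zero when the first mediator is continuous.

**Theorem 4.1 (Power-mean g-formula).** *Let $h\ge 0$ be bounded and admissible. For every $P$ and every $K$, the infimum of $\Theta(h)$ over compatible models satisfies*
$$\mathbb E_1[\pi M]\ \le\ \inf\Theta(h)\ \le\ \mathbb E_1\big[\pi\min\{C(\pi)M,\ G\}\big]+\|h\|_\infty\mathbb E_1[\kappa], \tag{4.2}$$
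*where $\pi$, $M$, $G$ and $\kappa$ are evaluated at $W$, and*
$$C(\pi)=\frac{1+\pi^{1/2}}{(1-\pi^{1/4})^{4}} .$$

*Proof.* See Appendix B. □

The choice $h=ry$ gives the lower end of the identified set for $\Psi^c_0$. The choice $h=r(1-y)$ gives one minus its upper end. For $K=1$, with $Q(z,w)=\mathbb E_1[Y\mid Z=z,W=w]$, the lower bound reads
$$\Psi^c_0\ \ge\ \mathbb E_1\Big[\pi(W)\Big(\int r^{1/3}Q^{2/3}\,d\gamma^1\Big)^3\Big].$$
For $K=1$ the contrast is covered as well. Indeed $\Psi^c=\Theta(h)-\mathbb E_1[(1-r)_+]$ with the admissible function $h=(r-1)_+y+(1-r)_+(1-y)$, and replacing $y$ by $1-y$ gives $-\Psi^c$.

Suppose now that $Z_1$ is continuous. The theorem then has three consequences.

*Collider bias is limited at every prevalence.* An unrestricted mediator–outcome confounder would allow any risk in $[0,1]$, because the outcome could depend on whether $Z_1$ equals its natural value. Under (C) the risk is at least $\mathbb E_1[\pi M]$, which is positive whenever $\Psi_0$ is.

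*For rare exposures the formula is exact.* Since $C(\pi)\to1$ as $\pi\to0$, the ratio of the sharp bound in a stratum to $\pi M$ tends to one. The convergence is uniform over $K$ and over all conditional distributions of $X$.

*The exponents in (4.1) are the right ones at every prevalence.* For example, take no covariates, $\gamma^1_t=N(0,1)$, $\gamma^0_t=N(\mu,1)$ with both truncated to a long interval, and constant $Q$. Then $G=Q$, whereas $M=Q^2(\int r_1^{1/3}d\gamma_1^1)^{3K}$, which approaches $Q^2e^{-K\mu^2/3}$ as the interval grows. For every fixed $\pi<1$, the smallest compatible risk decays in $K$ at exactly the exponential rate of $M$.

**Example 2.** Let $K=1$, with no covariates, a continuous real mediator, $r\equiv1$ and constant $Q$. Appendix B.4 shows that the extreme values of $\Psi^c_0$ are exactly
$$\frac{\pi Q^2}{1-\pi+\pi Q}\qquad\text{and}\qquad 1-\frac{\pi(1-Q)^2}{1-\pi Q}.$$
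Here $M=Q^2$. Letting $Q\to0$ shows that any factor valid in place of $C(\pi)$ is at least $1/(1-\pi)$. We have not optimized $C$.

### 4.2 One binary mediator

Let $K=1$ and $Z\in\{0,1\}$, and suppress the argument $w$. Write
$$p_{zy}=P(Z=z,Y=y\mid A=1,W),\qquad p_z=p_{z0}+p_{z1},\qquad Q_z=p_{z1}/p_z,$$
and assume $p_0,p_1>0$. The mediator disparity is $\delta=P(Z=1\mid A=0,W)-p_1$. With $Y^z=g_1(W,1,z,V)$ and $\tau^c=\mathbb E_1[Y^1-Y^0\mid W]$, we have
$$\Psi^c=\mathbb E_1[\delta\tau^c],\qquad \Psi=\mathbb E_1[\delta(Q_1-Q_0)].$$

For $q=(q_0,q_1)$ with $q_0+q_1=1$ and $q_z\ge\pi p_z$, define
$$u_{zy}(q)=p_{zy}+\min\Big\{p_{1-z},\ q_{1-z}\Big(\frac1\pi-\frac{p_{z,1-y}}{q_z}\Big)\Big\},$$
and set
$$\underline\tau=1-\max_q\{u_{10}(q)+u_{01}(q)\},\qquad \overline\tau=\max_q\{u_{11}(q)+u_{00}(q)\}-1 .$$
Each maximum is that of a concave function of one variable.

**Theorem 4.2 (Exact identified set).** *The identified set for $\Psi^c$ is*
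$$\big[\,\mathbb E_1\min(\delta\underline\tau,\delta\overline\tau),\ \ \mathbb E_1\max(\delta\underline\tau,\delta\overline\tau)\,\big].$$
*Moreover:*

a. *If $\pi\le1/(1+2\sqrt{p_0p_1})$, and in particular if $\pi\le1/2$, then $[\underline\tau,\overline\tau]$ is the no-assumption interval $[-p_{10}-p_{01},\ p_{11}+p_{00}]$.*

b. *In all cases,*
$$(\sqrt{p_{00}}+\sqrt{p_{11}})^2-\frac1\pi\ \le\ \underline\tau\ \le\ \overline\tau\ \le\ \frac1\pi-(\sqrt{p_{01}}+\sqrt{p_{10}})^2 .$$
*Hence for every $\pi>1/2$ there are distributions that identify the sign of $\tau^c$.*

*Proof.* See Appendix C. □

### 4.3 Sign conditions and second-order bias

The preceding results show that further assumptions are needed for minority groups. Qualitative assumptions turn out to suffice.

Let the mediators be real-valued. Let $X^*$ be the trajectory obtained from (2.1) with the argument $A$ of $f_t$ and $g_t$ set to 1. It equals $X$ for exposed subjects. We assume, for each $t$:

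**(S1)** The map $z\mapsto P(A=1\mid W,V,X^*_{t-1},Z^*_t=z)$ is nonincreasing.

**(S2)** The distribution of $Z^*_t$ given $A=0$, $W=w$ and $X^*_{t-1}=x$ is stochastically no larger than $\gamma^0_t(\cdot\mid w,x)$.

In Example 1, (S1) says that patients inclined to start treatment are no more likely to have low income, whatever their prognosis. For one binary mediator it follows from the inequality of Harris (1960) when $U$ has independent real coordinates given $W$, with $f_A$ nondecreasing and $f_1$ nonincreasing in each of them. Condition (S2) says that the direct consequences of low income, such as the burden of the price, do not raise uptake. For $K=1$ it holds with equality when $A$ is not an argument of $f_1$. Neither condition involves a numerical parameter.

We measure the disparity by
$$\delta_t=\sup_z\big\{\gamma^0_t((z,\infty))-\gamma^1_t((z,\infty))\big\},\qquad \omega(w)=\sup_x r(w,x)-\inf_x r(w,x),$$
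where $\delta_t$ is a function of $(W,X_{t-1})$. In the setting of Section 4.2, put $\bar\gamma=P(Z=1\mid W)$ and $\Delta=\bar\gamma-p_1=(1-\pi)\delta$, and define
$$
\begin{aligned}
\beta^-&=\frac{\Delta Q_1}{\bar\gamma}+\min\Big\{p_1(1-Q_0),\ \frac{\Delta Q_0}{1-\bar\gamma}\Big\},\\
\beta^+&=\frac{\Delta(1-Q_1)}{\bar\gamma}+\min\Big\{p_1Q_0,\ \frac{\Delta(1-Q_0)}{1-\bar\gamma}\Big\}.
\end{aligned} \tag{4.3}
$$

**Theorem 4.3 (Second-order identification).**

a. *For any $K$, every compatible model satisfying (S1) and (S2) has*
$$|\Psi^c-\Psi|\le3\,\mathbb E_1\Big[\omega(W)\sum_{t=1}^K\delta_t\Big].$$

b. *For one binary mediator, such a model exists if and only if $\delta\ge0$ almost surely. The identified set for $\Psi^c$ under (S1) and (S2) is then*
$$[\Psi^-,\Psi^+]=\big[\Psi-\mathbb E_1(\delta\beta^-),\ \ \Psi+\mathbb E_1(\delta\beta^+)\big],$$
*and its length is at most $\mathbb E[\operatorname{corr}^2(A,Z\mid W)]/\bar\pi$.*

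*Proof.* See Appendix D. □

The last step in the proof of (b) is a trimming argument in the manner of Horowitz and Manski (1995) and Lee (2009). What is specific here is that the observed disparity determines the trimming fraction.

## 5 Estimation and inference

We estimate the bounds of Theorem 4.3(b) from $n$ independent observations. The method is cross-fitted one-step estimation (Chernozhukov et al., 2018) with an estimated branch of the minimum, as in Levis et al. (2025). The one-sided protection against a wrong branch parallels Dorn, Guo and Kallus (2025).

Let $D$ be the indicator vector of the six possible values of $(A,Z,AY)$, and let $\nu(w)=\mathbb E[D\mid W=w]$. Write $\beta^\pm=\min(\beta^\pm_1,\beta^\pm_2)$ for the two branches in (4.3). Then
$$\ell^\pm_k=\pi\delta\,(Q_1-Q_0\pm\beta^\pm_k),\qquad k=1,2,$$
are rational functions of $\nu$. For a probability vector $\nu'$ define
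$$\xi^\pm(O;\nu')=\ell^\pm_k(\nu')+\nabla\ell^\pm_k(\nu')^\top(D-\nu'),$$
where $k$ is the index of the smaller branch at $\nu'$.

Split the sample into a fixed number of folds of nearly equal size. Let $\hat\xi^\pm_i=\xi^\pm(O_i;\hat\nu(W_i))$, with $\hat\nu$ fitted outside the fold of subject $i$. The estimators are
$$\hat\Psi^\pm=\sum_i\hat\xi^\pm_i\Big/\sum_iA_i .$$
Let $(\hat\sigma^\pm)^2$ be the sample mean of $(\hat\xi^\pm_i-A_i\hat\Psi^\pm)^2/(\mathbb P_nA)^2$. Finally put $\phi^\pm=\{\xi^\pm(O;\nu(W))-A\Psi^\pm\}/\bar\pi$.

**Theorem 5.1 (Inference for the bounds).** *Assume $\delta\ge0$ and*

- *(R1) all entries of the probability vectors $\nu$ and $\hat\nu$ exceed a positive constant;*
- *(R2) $\|\hat\nu-\nu\|_{L^2(P)}=o_P(n^{-1/4})$ in each fold;*
- *(R3) $P(\beta^\pm_1=\beta^\pm_2)=0$ and $\operatorname{Var}\phi^\pm>0$.*

*Then $\hat\Psi^\pm-\Psi^\pm=\mathbb P_n\phi^\pm\pm R^\pm_n+o_P(n^{-1/2})$ with $R^\pm_n\ge0$. The interval*
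$$\big[\hat\Psi^--z_{1-\alpha/2}\,\hat\sigma^-/\sqrt n,\ \ \hat\Psi^++z_{1-\alpha/2}\,\hat\sigma^+/\sqrt n\big]$$
*contains $[\Psi^-,\Psi^+]$ with asymptotic probability at least $1-\alpha$. If in addition $P(|\beta^\pm_1-\beta^\pm_2|\le s)=O(s)$ and (R2) holds in the supremum norm, then $R^\pm_n=o_P(n^{-1/2})$.*

*Proof.* See Appendix E. □

## 6 Numerical illustration

Consider one stratum with $\pi=0.5$. Treatment uptake is 60% among the exposed and 70% among the unexposed. The observed risks among the exposed are $Q_0=0.4$ and $Q_1=0.2$. The formulas above give the following values.

| Assumptions | Identified set for $\Psi^c$ |
|---|---|
| None | $[-0.064,\ 0.036]$ |
| (C) | $[-0.064,\ 0.036]$ |
| (C), (S1), (S2) | $[-0.027,\ -0.005]$ |
| $Y^z\perp Z\mid(A,W)$ | $\{-0.020\}$ |

Assumption (C) alone leaves the direction of the effect open. The sign conditions establish that equalizing uptake lowers the risk.

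## 7 Extension to event history settings

Let $K=1$ and let the outcome be an event time with competing causes. Suppose that the censoring time is a function of $(W,A,Z)$ and of noise that is independent of $(U,V)$ given $W$. Suppose also that it exceeds a horizon $t_0$ with positive conditional probability. Let $Y$ indicate an event of cause 1 by time $t_0$. Then $Q(z,w)$ is the cumulative incidence among the exposed, which the censored data identify.

Theorems 4.1–4.3 hold with this $Q$. The bounds are valid because they use only the distribution of $(W,A,Z,Y)$. The models that establish sharpness extend as follows. Append an independent uniform variable to $V$, and use it to draw the event time and cause from their conditional distribution given $(W,A,Z,Y)$. Where that distribution is undefined, use any value consistent with $Y$. Keep the censoring mechanism unchanged. This reproduces the distribution of the censored data and leaves $\Theta(h)$ unchanged.

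## 8 Discussion

Disparity effects avoid interventions on the exposure, but they still depend on how the exposure arises. With no mediator–outcome confounder and nothing else assumed, the prevalence of exposure governs what can be learned, and for minority groups this is little. Under (S1) and (S2) the usual estimand is correct to first order in the disparity. In the binary case the interval of Theorem 4.3(b) can be reported beside the point estimate, since it uses the same nuisance functions.

Theorem 4.1 uses $A$ only as the indicator of a subgroup. It therefore applies to any stochastic intervention evaluated in a selected part of a sequentially unconfounded population.

Several questions remain open. For continuous mediators at a fixed prevalence, we determine the sharp bound only up to the factor $C(\pi)$, which is large at moderate prevalence. For discrete mediators beyond the binary case, the lower bound is valid but may be far from sharp. Our inference result covers uncensored outcomes only.

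## Appendix A. Preliminaries and proof of Lemma 1

In Appendices A–D we work conditionally on $W=w$ and suppress $w$. We write $p$ for the distribution of $X$ given $A=1$, and $\gamma_t$ for $\gamma^1_t$.

Every kernel can be realized as a jointly measurable function of its arguments and a uniform variable (Kallenberg, 2002, Lemma 3.22). Our constructions are therefore measurable in $w$. In each of them it suffices to specify $f_A$ and the equations for $A=1$. For $A=0$, we append independent uniforms to $U$ and $V$ that $f_A$ does not use, and generate $X$ from the observed kernels of the unexposed.

**Lemma 2.** Under (C), $Z^*_t\perp V\mid X^*_{t-1}$ for every $t$.

*Proof.* Suppose $U\perp V\mid H$, and let $S$ be a function of $(H,U)$. Then $(U,S)\perp V\mid H$. Hence $S\perp V\mid H$ and $U\perp V\mid(H,S)$. The same holds with $U$ and $V$ interchanged. Apply this successively to $Z^*_1,L^*_1,Z^*_2,\dots$, starting from empty $H$. □

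Let $q_t$ be the conditional distribution of $Z^*_t$ given $X^*_{t-1}$. For a sequence of kernels $\alpha=(\alpha_t)$, let $\mathbb B_\alpha$ be the distribution of $(V,X)$ obtained by drawing $V$ from its marginal distribution, drawing $Z_t$ from $\alpha_t$, and setting $L_t=g_t(1,X_{t-1},Z_t,V)$. By Lemma 2, $(V,X^*)\sim\mathbb B_q$.

Let $\mathbb S$ be the distribution of $(V,X)$ given $A=1$, and let $d(v)=P(A=1\mid V=v)$. Since $X=X^*$ when $A=1$, and since the policy uses fresh randomness,
$$\pi\,\mathbb S\le\mathbb B_q,\qquad \Theta(h)=\frac1\pi\int h(x)\,d(v)\;\mathbb B_\gamma(dv,dx). \tag{A.1}$$

*Proof of Lemma 1.* For (a), either hypothesis gives $U\perp V\mid A=1$. The proof of Lemma 2, applied given $A=1$, shows that $Z_t\perp V\mid X_{t-1}$ under $\mathbb S$. Thus $(V,X)$ and $(V,X^{\gamma^1})$ have the same distribution among the exposed.

For (b), use $U$ to draw the $Z_t$ from $\gamma_t$. Use $V$ to draw $L_1,\dots,L_{K-1}$ and a provisional outcome $\tilde Y$ from the $\lambda_t$. Let $Y$ be an additional fair coin in $V$. Set $A=1$ with probability $2\pi$ if $\tilde Y=Y$, and $A=0$ otherwise. Then $P(A=1,X\in dx)=\pi\,p(dx)$, and $Y$ does not depend on the mediators. □

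## Appendix B. Proof of Theorem 4.1

### B.1 A factorization

Define
$$c_t=(N_t/M_{t-1})^{1/3},\qquad b_t=(M_t/N_t)^{1/2},$$
with the value 1 where the denominator vanishes. By (4.1), $\int c_t\,d\gamma_t=\int b_t\,d\lambda_t=1$. Put $c=\prod_tc_t$, $b=\prod_tb_t$ and $\zeta=cb$. Integrating backward in time gives $\mathbb E_p[c]=\mathbb E_p[\zeta]=1$.

The relations $M_t=N_tb_t^2$ and $N_t=M_{t-1}c_t^3$ hold $p$-almost surely, also where a denominator vanishes. Multiplying them gives
$$h=Mc^3b^2=Mc\,\zeta^2,\qquad hb=M\zeta^3\qquad p\text{-a.s.} \tag{B.1}$$

### B.2 The lower bound

Consider any compatible model. Take a jointly measurable Lebesgue decomposition of $q_t$ with respect to $\gamma_t$. Let $\tilde c_t$ be the density of the absolutely continuous part, and put $\tilde c=\prod_t\tilde c_t$.

Let $\mathcal G$ be the set of trajectories in which no $z_t$ lies in the $\gamma_t$-null set carrying the singular part. On $\mathcal G$ we have $\mathbb B_q=\tilde c\,\mathbb B_\gamma$. Also $\mathbb S(\mathcal G)=p(\mathcal G)=1$. Hence (A.1) gives $\pi\,\mathbb S\le\tilde c\,\mathbb B_\gamma$. In particular $\tilde c>0$ holds $\mathbb S$-almost surely, and
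$$\Theta(h)\ \ge\ \mathbb E_{\mathbb S}\big[h\,d(V)/\tilde c\big].$$

Under $\mathbb S$, the variable $V$ has density $d/\pi$ with respect to its marginal distribution. So $\mathbb E_{\mathbb S}[1/d(V)]\le1/\pi$. Since $1/d\ge1$, it follows that
$$\mathbb E_{\mathbb S}\big[\mathbb 1\{h>0\}/d(V)\big]\le1/\pi-p(h=0).$$
Backward integration gives $\mathbb E_p[\tilde c\,b]\le1$. By (B.1) and Hölder's inequality with three equal exponents,
$$M=\big(\mathbb E_p[(hb)^{1/3}]\big)^3\le\mathbb E_{\mathbb S}\Big[\frac{h\,d(V)}{\tilde c}\Big]\ \mathbb E_{\mathbb S}\Big[\frac{\mathbb 1\{h>0\}}{d(V)}\Big]\ \mathbb E_p[\tilde c\,b].$$
Therefore
$$\Theta(h)\ \ge\ \frac{\pi M}{1-\pi\,p(h=0)}\ \ge\ \pi M. \tag{B.2}$$
Averaging over $W$ given $A=1$ proves the first inequality in (4.2).

When $K=1$, $r\equiv1$ and $Y\equiv1$, this argument reduces to the matrix inequality of Atkinson, Watterson and Moran (1960); see also Blakley and Roy (1965).

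### B.3 The upper bound

We construct a model in which $h$ can be positive only when a rare flag is raised. Only subjects whose natural trajectory raises the flag become exposed. Redrawing the mediator then usually lowers the flag.

**Constants.** Put $\sigma=\pi^{1/4}$ and $\epsilon=\pi/\{\sigma^2(1-\sigma)^2\}$. Partition the trajectories into
$$B_0=\{\zeta<\epsilon\},\qquad B_j=\{\epsilon(1-\sigma)^{1-j}\le\zeta<\epsilon(1-\sigma)^{-j}\},\quad j\ge1 .$$
Let $\mu_j=\mathbb E_p[\zeta\mathbb 1_{B_j}]$, so that $\sum_j\mu_j=1$. Define
$$\rho_0=\sigma,\qquad \rho_j=(1-\sigma)^2\mu_j+\sigma^2(1-\sigma)^j,\quad j\ge1 .$$
Then $\sum_{j\ge1}\rho_j\le(1-\sigma)^2+\sigma(1-\sigma)=1-\sigma$. Assign the remaining probability to an index $\infty$, with $B_\infty=\emptyset$. Set
$$s=\frac{\pi}{\sigma^2}\ \text{ on }B_0,\qquad s=\frac{\pi}{(1-\sigma)\rho_j\zeta}\ \text{ on }B_j,\quad j\ge1 .$$
On $B_0$ we have $s=\sqrt\pi$. On $B_j$ we have $\rho_j\zeta\ge\sigma^2(1-\sigma)\epsilon=\pi/(1-\sigma)$. Thus $s\le1$ everywhere.

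**The model.** The variable $U$ consists of independent uniforms and a bit $I$ with $P(I=0)=\sigma$. It generates $Z_t$ from $\gamma_t$ if $I=0$, and from $c_t\gamma_t$ if $I=1$.

Fix a finite measurable partition of the range of $Z_1$ into cells. The variable $V$, independent of $U$, consists of an index $J$ with $P(J=j)=\rho_j$ and, for each cell, a separate block of $K+1$ independent uniforms.

The equations $g_t$ use only $J$ and the block of the cell containing $z_1$. The first $K$ uniforms of that block generate $L_1,\dots,L_{K-1}$ and a provisional outcome $\tilde Y$. They do so from $\lambda_t$ if $J=0$, and from $b_t\lambda_t$ otherwise. Let $\tilde X$ be the trajectory with $\tilde Y$ as its outcome.

The flag is raised if $\tilde X\in B_J$ and the last uniform is at most $s(\tilde X)$. In that case $Y=\tilde Y$. Otherwise $Y$ takes a value for which $h=0$, which exists by admissibility.

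Finally, $A=1$ if and only if $I=\mathbb 1\{J\ge1\}$ and the trajectory generated by $U$ and $V$ raises the flag. This makes $A$ a function of $(U,V)$.

**Compatibility.** Given $I=J=0$ we have $\tilde X\sim p$. Given $I=1$ and $J=j\ge1$ we have $\tilde X\sim\zeta p$. By the definition of $s$,
$$P(A=1,\ J=j,\ X\in dx)=\pi\,\mathbb 1_{B_j}(x)\,p(dx)\qquad\text{for all }j .$$
Summing over $j$ shows that the model is compatible. It also follows that $P(J=j\mid A=1)=p(B_j)$.

**The value of $\Theta(h)$.** Given $A=1$, the natural and the redrawn $Z_1$ are independent with distribution $\gamma_1$. They share a cell with probability $\kappa'=\sum_{\text{cells}}\gamma_1(\text{cell})^2$. This event contributes at most $\kappa'\|h\|_\infty$.

The exposure is determined by $U$, $J$ and the block of the natural cell. Given these, the other blocks are still independent uniforms. In those cells the redrawn provisional trajectory therefore follows $p$ if $J=0$ and $bp$ otherwise. Since $h=0$ unless the flag is raised,
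$$\Theta(h)\le\kappa'\|h\|_\infty+p(B_0)\,\mathbb E_p[sh\mathbb 1_{B_0}]+\sum_{j\ge1}p(B_j)\,\mathbb E_p[bsh\mathbb 1_{B_j}]. \tag{B.3}$$

By (B.1) and $\mathbb E_p[c]=1$, the second term is at most
$$\frac{\pi M\epsilon^2}{\sigma^2}=\frac{\pi M\sigma^2}{(1-\sigma)^4}.$$
For $j\ge1$, the values of $\zeta$ on $B_j$ differ by a factor of at most $(1-\sigma)^{-1}$. Hence $p(B_j)\,\mathbb E_p[\zeta^2\mathbb 1_{B_j}]\le\mu_j^2/(1-\sigma)$. Using (B.1) and $\rho_j\ge(1-\sigma)^2\mu_j$, we obtain
$$p(B_j)\,\mathbb E_p[bsh\mathbb 1_{B_j}]=\frac{\pi M\,p(B_j)\,\mathbb E_p[\zeta^2\mathbb 1_{B_j}]}{(1-\sigma)\rho_j}\le\frac{\pi M\mu_j}{(1-\sigma)^4}.$$
Summing gives $\Theta(h)\le C(\pi)\pi M+\kappa'\|h\|_\infty$.

For the alternative bound, repeat the construction with $I=J=0$ always, with $B_0$ the whole space, and with $s\equiv\pi$. This model is compatible, and (B.3) becomes $\Theta(h)\le\pi G+\kappa'\|h\|_\infty$. For each $w$, use the model with the smaller bound.

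Now let the partitions refine so that they separate points. Then $\kappa'$ decreases to $\kappa$ for every $w$. Dominated convergence gives the second inequality in (4.2). □

### B.4 Verification of Example 2

With $h=y$, (B.2) gives the lower bound $\pi Q^2/(1-\pi+\pi Q)$. To attain it, transform the mediator so that it is uniform on a circle of length one, and let $U=Z^*$ be uniform.

With probability $\pi(1-Q)$, let $V$ specify that $A=1$ and $Y^z=0$ for all $z$. Otherwise let $V$ be a uniformly placed arc of length $s=\pi Q/(1-\pi+\pi Q)$, and set $Y^z=\mathbb 1\{z\in V\}$ and $A=\mathbb 1\{U\in V\}$.

Then $P(A=1,Y=1,Z\in dz)=\pi Q\,dz$ and $P(A=1,Y=0,Z\in dz)=\pi(1-Q)\,dz$. The model is compatible and has $\Psi^c_0=Qs$. Interchanging the two outcome values gives the upper end. □

## Appendix C. Proof of Theorem 4.2

Let $\theta_z=P(Y^z=1\mid A=1)$. We show that the attainable pairs $(\theta_0,\theta_1)$ form the union over $q$ of the rectangles
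$$[1-u_{00}(q),\ u_{01}(q)]\times[1-u_{10}(q),\ u_{11}(q)]. \tag{C.1}$$

**Necessity.** Put $q_z=P(Z^*=z)$, which is at least $\pi p_z$. Since $Y^z\perp Z^*$, we have $q_zP(Y^z=1-y)\ge\pi p_{z,1-y}$. Therefore
$$\pi\,P(Y^z=y,\ Z=1-z\mid A=1)\le q_{1-z}P(Y^z=y)\le q_{1-z}\Big(1-\frac{\pi p_{z,1-y}}{q_z}\Big).$$
The conditional probability on the left is also at most $p_{1-z}$. Adding $p_{zy}$ gives $P(Y^z=y\mid A=1)\le u_{zy}(q)$.

**Sufficiency.** Take a point of (C.1). Put $d_z=\pi p_z/q_z\le1$, $E_0=[0,d_0]$ and $E_1=[1-d_1,1]$. Let $U=Z^*\sim q$, let $V$ be uniform on $[0,1]$, and set $A=\mathbb 1\{V\in E_U\}$.

Fix $z$. The numbers $x_1=\theta_z-p_{z1}$ and $x_0=1-\theta_z-p_{z0}$ sum to $p_{1-z}$. Each is at most $p_{1-z}$, so both are nonnegative. Put
$$\alpha_y=\pi p_{zy}/q_z,\qquad \alpha'_y=\pi x_y/q_{1-z}.$$
These sum over $y$ to $d_z$ and $d_{1-z}$, respectively, and (C.1) gives $\alpha_{1-y}+\alpha'_y\le1$. Hence $\sum_y\max(\alpha_y,\alpha'_y)\le1$, which implies $\sum_y\min(\alpha_y,\alpha'_y)\ge d_0+d_1-1$.

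We can therefore choose $0\le o_y\le\min(\alpha_y,\alpha'_y)$ with $o_0+o_1=|E_0\cap E_1|$. Let $Y^z$ take the value $y$ on intervals of lengths $o_y$, $\alpha_y-o_y$ and $\alpha'_y-o_y$ within $E_0\cap E_1$, $E_z\setminus E_{1-z}$ and $E_{1-z}\setminus E_z$, respectively. Then
$$P(A=1,Z=z,Y^z=y)=\pi p_{zy},\qquad P(A=1,Z=1-z,Y^z=y)=\pi x_y .$$
Doing this for both values of $z$ gives a compatible model with the prescribed $(\theta_0,\theta_1)$.

**The identified set.** The constraints $q_z\ge\pi p_z$ imply $u_{zy}(q)\ge p_{zy}/p_z$. So every rectangle contains $(Q_0,Q_1)$, and the attainable values of $\theta_1-\theta_0$ form the interval $[\underline\tau,\overline\tau]$. The maximizing $q$ can be chosen measurably in $w$, so both stated endpoints for $\Psi^c$ are attained. Moving linearly toward $(Q_0,Q_1)$ within the chosen rectangles gives all intermediate values.

For (a), take $q_z\propto\sqrt{p_z}$. Then $p_0/q_0+p_1/q_1=1+2\sqrt{p_0p_1}\le1/\pi$. This $q$ is feasible, and $u_{zy}(q)=p_{zy}+p_{1-z}$.

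For (b), bound each minimum by its second argument:
$$u_{11}+u_{00}-1\le\frac1\pi-p_{10}-p_{01}-p_{10}\frac{q_0}{q_1}-p_{01}\frac{q_1}{q_0}\le\frac1\pi-(\sqrt{p_{10}}+\sqrt{p_{01}})^2 .$$
The bound for $\underline\tau$ is symmetric. If $\pi>1/2$ and $p_{10},p_{01}$ are close enough to $1/2$, then $\overline\tau<0$. □

## Appendix D. Proof of Theorem 4.3

### D.1 General mediators

Let $\mathbb S'$ be the distribution of $(V,X^{\gamma^1})$ given $A=1$, and let TV denote total variation distance. The function $(r-1)y$ takes values in an interval of length $\omega$. So the bias in the stratum is at most $\omega\,\mathrm{TV}(\mathbb S,\mathbb S')$.

The two distributions differ only in the kernels of the $Z_t$. Let $e_{t,v}$ be the distribution of $Z_t$ under $\mathbb S$ given $V=v$ and $X_{t-1}$. Coupling step by step gives
$$\mathrm{TV}(\mathbb S,\mathbb S')\le\sum_t\mathbb E_{\mathbb S}\big[\mathrm{TV}(e_{t,V},\gamma_t)\big]. \tag{D.1}$$

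Fix $t$ and the history. By Lemma 2 and (S1), $e_{t,v}$ has a nonincreasing density $\varphi_v$ with respect to $q_t$. With $F^{-1}$ the quantile function of $q_t$, put
$$H_v(u)=\int_0^u\varphi_v(F^{-1}(s))\,ds-u,\qquad 0\le u\le1 .$$
This function is concave, vanishes at 0 and 1, and has maximum $\mathrm{TV}(e_{t,v},q_t)$. By concavity, that maximum is at most $2H_v(1/2)$.

Averaging $e_{t,V}$ under $\mathbb S$ given the history yields $\gamma_t$. So the average of $H_V$ is the corresponding function for $\gamma_t$, and the average of $H_V(1/2)$ is at most $\mathrm{TV}(\gamma_t,q_t)$. The triangle inequality now gives
$$\mathbb E_{\mathbb S}\big[\mathrm{TV}(e_{t,V},\gamma_t)\mid X_{t-1}\big]\le3\,\mathrm{TV}(\gamma_t,q_t).$$

The density of $\gamma_t$ with respect to $q_t$ is also nonincreasing. Therefore
$$\mathrm{TV}(\gamma_t,q_t)=\sup_z\{q_t((z,\infty))-\gamma_t((z,\infty))\}.$$
The kernel $q_t$ is a mixture of $\gamma_t$ and the distribution in (S2), so this supremum is at most $\delta_t$. Inserting this in (D.1) and averaging over $W$ proves (a).

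### D.2 One binary mediator

**Necessity.** By (C) and (S1), $P(Z=1\mid A=1,V)\le P(Z^*=1)$. By (S2), $P(Z^*=1)\le\bar\gamma$. Averaging over $V$ gives $p_1\le\bar\gamma$, so $\delta\ge0$.

Let $m_z$ be the distribution of $V$ given $A=1$ and $Z=z$. Bayes' rule gives
$$m_1\le\Lambda m_0,\qquad \Lambda=\frac{\bar\gamma\,p_0}{(1-\bar\gamma)\,p_1}.$$
We know that $m_1(Y^1=1)=Q_1$ and $m_0(Y^0=1)=Q_0$. Hence $x=m_0(Y^1=1)$ and $y=m_1(Y^0=1)$ satisfy
$$\frac{Q_1}{\Lambda}\le x\le1-\frac{1-Q_1}{\Lambda},\qquad \max\{0,\,1-\Lambda(1-Q_0)\}\le y\le\min\{1,\,\Lambda Q_0\}. \tag{D.2}$$

The bias of the conditional effect is
$$\tau^c-(Q_1-Q_0)=p_0(x-Q_1)-p_1(y-Q_0).$$
We have $p_0(1-1/\Lambda)=\Delta/\bar\gamma$ and $p_1(\Lambda-1)=\Delta/(1-\bar\gamma)$. So, as $(x,y)$ ranges over (D.2), this bias ranges over $[-\beta^-,\beta^+]$.

**Sufficiency.** Suppose $\delta\ge0$ and take $(x,y)$ satisfying (D.2). Put $d_1=\pi p_1/\bar\gamma$ and $d_0=\pi p_0/(1-\bar\gamma)$. Then $d_1\le d_0=\Lambda d_1\le1$. Let $U=Z^*$ be Bernoulli with mean $\bar\gamma$, let $V$ be uniform on $[0,1]$, and set $A=\mathbb 1\{V\le d_U\}$. Condition (S1) holds because $d_1\le d_0$, and (S2) holds with equality.

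Let $Y^1=1$ on a length $d_1Q_1$ of $[0,d_1]$ and on a length $d_0x-d_1Q_1$ of $(d_1,d_0]$. Let $Y^0=1$ on a length $d_1y$ of $[0,d_1]$ and on a length $d_0Q_0-d_1y$ of $(d_1,d_0]$. By (D.2), these lengths are nonnegative and fit in their intervals. The model is compatible and realizes $(x,y)$. Averaging over $W$ gives the stated identified set.

**Length.** From (4.3), $\beta^-+\beta^+\le\Delta/\{\bar\gamma(1-\bar\gamma)\}$. Thus
$$\Psi^+-\Psi^-\le\frac1{\bar\pi}\,\mathbb E\Big[\frac{\pi(1-\pi)\delta^2}{\bar\gamma(1-\bar\gamma)}\Big]=\frac{\mathbb E[\operatorname{corr}^2(A,Z\mid W)]}{\bar\pi}. \qquad\square$$

## Appendix E. Proof of Theorem 5.1

Fix a sign and drop it from the superscripts. Let $k$ and $\hat k$ be the branches selected at $\nu(W)$ and $\hat\nu(W)$. By (R1), these vectors lie in a compact convex set on which the $\ell_j$ and $\beta_j$ have bounded first and second derivatives. Hence, for a constant $B$,
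$$\hat k\ne k\quad\Longrightarrow\quad|\beta_1-\beta_2|\le B\,|\hat\nu-\nu|, \tag{E.1}$$
where the branches are evaluated at $\nu(W)$.

Condition on the training data of a fold. By (R2), (R3) and (E.1), $P(\hat k\ne k)=o_P(1)$. It follows that $\|\hat\xi-\xi\|_{L^2(P)}=o_P(1)$. By Chebyshev's inequality, the centered average of $\hat\xi-\xi$ over the fold is $o_P(n^{-1/2})$.

Since $\mathbb E[D\mid W]=\nu$, Taylor's theorem gives $\mathbb E[\hat\xi\mid W]=\ell_{\hat k}(\nu)+O(|\hat\nu-\nu|^2)$. Therefore
$$P(\hat\xi-\xi)=\pm\,\mathbb E\big[\pi\delta\,|\beta_1-\beta_2|\,\mathbb 1\{\hat k\ne k\}\big]+o_P(n^{-1/2}).$$
The expectation is nonnegative and $o_P(1)$. Let $R_n$ be its average over folds, weighted by fold size and divided by $\mathbb P_nA$. The expansion in the theorem now follows from the identity $\hat\Psi^\pm-\Psi^\pm=\mathbb P_n(\hat\xi-A\Psi^\pm)/\mathbb P_nA$.

The $L^2$ convergence also gives consistency of $\hat\sigma$. Because $R_n\ge0$ moves each endpoint outward, the central limit theorem and a union bound give the coverage statement.

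Under the additional conditions, (E.1) bounds the expectation above by
$$B\|\hat\nu-\nu\|_\infty\,P\big(|\beta_1-\beta_2|\le B\|\hat\nu-\nu\|_\infty\big)=O(\|\hat\nu-\nu\|_\infty^2)=o_P(n^{-1/2}). \qquad\square$$

## References

Atkinson, F. V., Watterson, G. A. and Moran, P. A. P. (1960). A matrix inequality. *Quarterly Journal of Mathematics* 11, 137–140.

Blakley, G. R. and Roy, P. (1965). A Hölder type inequality for symmetric matrices with nonnegative entries. *Proceedings of the American Mathematical Society* 16, 1244–1245.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Ding, P. and Miratrix, L. W. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *Journal of Causal Inference* 3, 41–57.

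Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association* 120.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119.

Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. arXiv:1209.2978.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. arXiv:2107.07087.

Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14, 300–306.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

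Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Jackson, J. W., Chang, T.-H., Meche, A. and Nguyen, T. Q. (2026). Estimation strategies for causal decomposition analysis with allowability specifications. arXiv:2602.07825.

Jackson, J. W. and VanderWeele, T. J. (2018). Decomposition analysis to identify intervention targets for reducing disparities. *Epidemiology* 29, 825–835.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer.

Lauand, P., Poderini, D., Nery, R., Moreno, G., Pollyceno, L., Rabelo, R. and Chaves, R. (2022). Witnessing non-classicality in a simple causal structure with three observable variables. arXiv:2211.13349.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

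Levis, A. W., Bonvini, M., Zeng, Z., Keele, L. and Kennedy, E. H. (2025). Covariate-assisted bounds on causal effects with instrumental variables. *Journal of the Royal Statistical Society, Series B*.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

Micali, N., Daniel, R. M., Ploubidis, G. B. and De Stavola, B. L. (2018). Maternal prepregnancy weight status and adolescent eating disorder behaviors. *Epidemiology* 29, 579–589.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Rytgaard, H. C. W., Møller, A. L. and Gerds, T. A. (2023). Nonparametric estimation of the interventional disparity indirect effect among the exposed. arXiv:2305.10095.

Smith, L. H. and VanderWeele, T. J. (2019). Bounding bias due to selection. *Epidemiology* 30, 509–516.

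VanderWeele, T. J. and Robinson, W. R. (2014). On the causal interpretation of race in regressions adjusting for confounding and mediating variables. *Epidemiology* 25, 473–484.

Zetterstrom, S. and Waernbaum, I. (2023). SelectionBias: an R package for bounding selection bias in causal estimands. arXiv:2302.06518.
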